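\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb{E}}
\def\M{\mathcal{M}}
\def\G{\mathcal{G}}
\def\N{\mathcal{N}}
\def\Pn{\mathbb{P}_n}
\def\TV{\operatorname{TV}}
\def\Var{\operatorname{Var}}

\begin{document}
\title{\bf How Far Ahead Can a Short Trial See?\\ Off-Policy Estimation of Long-Term Outcomes under Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile health policies are tested for weeks and then used for months or years. When all individuals follow one Markov decision process, long-term outcomes can be estimated from a trial of any length. We study what remains possible when each individual follows a different process. The state space is general and the dynamics are non-parametric. The population occupies an unknown finite-dimensional set of processes, on which no smoothness is imposed. Under mixing and overlap conditions, we show that $n$ individuals followed for $T$ time points support prediction over a horizon of order $T\log n$, and no further. Specifically, the population average reward of a policy with mixing time $\tau$ can be estimated uniformly consistently if and only if $\tau=o(T\log n)$. One fitted population attains this limit for all policies at once. Without the dimension condition, consistency already fails at $\tau=T$. The main step is a stability inequality for mixtures of Markov chains, which we prove using bounded polynomials that come from quantum mean estimation.
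\end{abstract}

\section{Introduction}

A mobile health (mHealth) intervention is usually meant to run much longer than the trial that informs it. The first HeartSteps study had 210 decision times per participant, and its data were to guide a deployment with about 2,000. Liao, Klasnja and Murphy (2021) showed how to bridge this gap. If all participants follow the same Markov Decision Process (MDP), their transitions can be pooled. The long-term average outcome of a new policy is then estimable at the rate $n^{-1/2}$, however short the trial.

Pooling requires the recorded state to capture every relevant difference between people. Liao et al.\ point out that quantities such as engagement and burden often go unrecorded, and they leave the consequences for future work. We consider unrecorded differences that persist over time, so that each person has their own MDP. The future of one person can then no longer be assembled from the transitions of others, and the length of the trial matters. How far ahead can such a trial see, and to what extent can enrollment replace follow-up?

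We show that the answer is $T\log n$ time points. The upper bound does not require a parametric model for the dynamics, knowledge of how the unobserved traits affect them, or a model for the distribution of the traits. The lower bound holds already for two states and one trait. Thus the non-parametric part of the problem does not change the order of the horizon. At the level of rates, squaring the enrollment is worth as much as doubling the follow-up.

Section 2 describes the model and Section 3 reviews earlier work. Section 4 defines the estimator, Section 5 states the results and Section 6 gives examples. Section 7 discusses limitations. All proofs are in Supplements A--D.

\section{Distributional Assumptions and Goal}

We observe $n$ independent copies of
$$\mathcal D=\{S_1,A_1,\dots,S_T,A_T,S_{T+1}\}.$$
The states lie in a standard Borel space and the action space is finite. The reward, $R_{t+1}\in[0,1]$, is a known function of $(S_t,A_t,S_{t+1})$. Throughout, $n\ge3$ and $T\ge(\log n)^2$.

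Each individual has an unobserved \emph{type}, $\theta=(P_\theta,\pi^b_\theta)$. It consists of a transition kernel, $P_\theta(\cdot\mid s,a)$, and a time-invariant Markovian behavior policy. In a micro-randomized trial the behavior policy is known, but we do not need this. Types are drawn independently from an unknown distribution, $G$, on a model class, $\M$. The law of $S_1$ is arbitrary and may depend on the type. Given $\theta$, the pairs $X_t=(S_t,A_t)$ form a Markov chain, whose kernel we denote by $M_\theta$.

Write $\TV$ for total variation distance and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance, so that $h^2/2\le\TV\le h$. A kernel $M$ has \emph{mixing time at most} $t$ if $\sup_{x,x'}\TV\{M^t(x,\cdot),M^t(x',\cdot)\}\le1/2$. It then has a unique stationary law, and after $k$ steps from any start it is within $2^{-\lfloor k/t\rfloor}$ of that law.

\begin{assumption}\label{as:mix}
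For every $\theta\in\M$, the kernel $M_\theta$ has mixing time at most $t_0$.
\end{assumption}

Let $d^b_\theta$ and $\nu_\theta$ be the stationary laws of $X_t$ and of $(X_t,X_{t+1})$. We measure the distance between types by
$$\rho(\theta,\theta')=h(\nu_\theta,\nu_{\theta'}).$$
Types at distance zero are identified, and $\M$ carries the Borel $\sigma$-field of $\rho$.

We consider two kinds of target. First, let $\Pi(\tau,W)$ be the set of time-invariant Markovian policies, $\pi$, such that for every $\theta\in\M$ the induced state chain has mixing time at most $\tau$ and the stationary state-action law satisfies $d^\pi_\theta\le Wd^b_\theta$. The last inequality is the usual overlap condition, imposed on each individual. Let $\eta^\pi(\theta)$ be the long-term average reward of type $\theta$. Our main goal is to estimate
$$\eta^\pi(G)=\int\eta^\pi(\theta)\,G(d\theta).$$
Here $\tau$ is the time the policy takes to reach its long-term behavior. It may exceed $T$.

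Second, let $\pi$ be a possibly history-dependent policy, such as an online learning algorithm. Run it for $H$ time points, starting from the individual's stationary state distribution in the trial. Let $\eta^\pi_H(\theta)$ be the expected average of the $H$ rewards, and let $\eta^\pi_H(G)$ be its population mean. We write $\pi\in\Pi_H(W)$ if, for every $\theta\in\M$, the average of the $H$ state-action laws is at most $Wd^b_\theta$. No mixing is required of these policies.

\paragraph{A two-state model.} Let states and actions be binary, let $R_{t+1}=S_t$, and let the behavior policy toss a fair coin. Action 0 makes the next state uniform. Under action 1, state 1 moves to 0 with probability $1/\tau$, and state 0 moves to 1 with a person-specific probability $\lambda\in[0,1/2]$. Here $\tau\ge2$ is an integer. The policy that always takes action 1 has
$$\eta^\pi(\lambda)=\frac{\lambda}{\lambda+1/\tau}.$$
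Suppose that half of the population has $\lambda=0$ and half has $\lambda=1/2$. For large $\tau$ the target is close to $1/2$. The pooled transition probability is at least $1/8$, so the pooled MDP has average reward close to 1. Increasing $n$ or $T$ does not remove this error.

\section{Related Work}

Most work on inference for long-horizon policies assumes a common MDP. Besides Liao et al.\ (2021), see Kallus and Uehara (2022), Shi et al.\ (2022) and Liao et al.\ (2022). Heterogeneity has been handled through finitely many latent groups (Chen, Song and Jordan, 2024) and through additive or interactive factor models (Bian et al., 2025). Hu and Wager (2023) allow general hidden states. They obtain minimax rates whose exponent deteriorates with the mixing time, using importance weighting over windows longer than the mixing time.

In econometrics, Pesaran and Smith (1995) showed that pooling heterogeneous dynamic panels biases long-run effects. Bonhomme, Lamadon and Manresa (2022) use low-dimensional latent heterogeneity to justify grouping individuals. Beyhum et al.\ (2026) obtain exponentially small bias for average effects, given a specified likelihood and analyticity conditions.

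Closest to our upper bound is the work on binomial mixtures by Tian, Kong and Valiant (2017) and Vinayak et al.\ (2019); see also Lee and Kennedy (2026). Vinayak et al.\ show that $n$ coins, each tossed $T$ times, determine the distribution of the biases at the Wasserstein rate $(T\log n)^{-1/2}$ when $\log n\lesssim T\lesssim n^{2/9-\epsilon}$. A similar logarithmic gain occurs in predicting unseen species (Orlitsky, Suresh and Wu, 2016). These arguments use the explicit binomial or Poisson likelihood. We show that the same rate holds for every finite-dimensional family of uniformly mixing Markov chains, even if the family is unknown and has no differentiable structure. Our stability inequality is an inverse bound for mixtures in the sense of Nguyen (2013).

The proof borrows several tools. Robust Hellinger tests and metric dimension are due to Le Cam (1973) and Birg\'e (1983), and the minimum distance method to Yatracos (1985). Beals et al.\ (2001) showed that quantum algorithms yield bounded polynomials of low degree. Belovs (2019) showed that quantum algorithms distinguish two distributions using $O(1/h)$ queries. The particular unitary operator we use, and its approximate eigenvector, come from Kothari and O'Donnell (2023). Repeating tests more often at coarser scales is familiar from phase estimation (Kimmel, Low and Yoder, 2015). Our first lower bound uses moment matching as in Wu and Yang (2016). Nothing below involves a quantum computer.

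\section{Estimator for Off-Policy Evaluation}

We allow $\M$ to be a non-parametric class. Let $\N(\epsilon,\M,\rho)$ denote its covering number.

\begin{assumption}\label{as:ent}
There are $C_1,\alpha>0$ such that $\log\N(\epsilon,\M,\rho)\le C_1\epsilon^{-\alpha}$ for $0<\epsilon\le1$.
\end{assumption}

Any finite $\alpha$ is permitted, so this is not a Donsker condition. Say that $\Theta\subset\M$ has \emph{dimension} $(C_0,D)$ if, for all $0<r\le R$, every closed ball of radius $R$ contains at most $C_0(R/r)^D$ points of $\Theta$ at pairwise distances $r$ or more. Let $\G$ be the set of distributions that give probability one to some set of dimension $(C_0,D)$.

\begin{assumption}\label{as:dim}
$G\in\G$.
\end{assumption}

Informally, individuals differ in at most $D$ traits. The analyst knows $\M$ and the bounds $(C_0,D)$, but does not know the set on which $G$ lives.

We discard the start of each trajectory and retain the last $T'=\lfloor T/2\rfloor$ state-action pairs. Let $\Pn$ be the empirical law of the $n$ retained segments. Let $\Lambda_\theta$ be the stationary law of $T'$ consecutive pairs for type $\theta$, and put $\Lambda_G=\int\Lambda_\theta\,G(d\theta)$. Fix $\gamma\in(0,1)$ and set
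$$\delta_n=n^{-\gamma/(D+\alpha+2)}.$$
Choose a smallest collection $G_1,\dots,G_N\in\G$ such that every $\Lambda_G$ with $G\in\G$ is within $\delta_n$ of some $\Lambda_{G_j}$ in total variation. Let $E_{kl}$ be the set on which $\Lambda_{G_k}$ has a larger density than $\Lambda_{G_l}$. Define
\begin{equation}\label{eq:est}
\hat G_n=G_{\hat\jmath},\qquad \hat\jmath\in\operatorname*{argmin}_{j}\ \max_{k,l}\big|\Lambda_{G_j}(E_{kl})-\Pn(E_{kl})\big|.
\end{equation}
We estimate the targets by $\eta^\pi(\hat G_n)$ and $\eta^\pi_H(\hat G_n)$. The fit does not depend on the policy or on the horizon. It matches whole segments, because the dependence between transitions of the same person carries the information about heterogeneity.

\section{Theoretical Results}

Let $\mathcal F_L$ be the set of functions $F:\M\to[0,1]$ that are $L$-Lipschitz with respect to $\rho$. The Lipschitz constant of a long-term outcome grows like the square root of its horizon.

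\begin{lemma}\label{lem:lip}
Suppose Assumption \ref{as:mix} holds. If $\pi\in\Pi(\tau,W)$, then $\eta^\pi\in\mathcal F_{18\sqrt{W\tau}}$. If $\pi\in\Pi_H(W)$, then $\eta^\pi_H\in\mathcal F_{9\sqrt{WH}}$. Moreover, $\TV(\Lambda_\theta,\Lambda_{\theta'})\le9\sqrt T\rho(\theta,\theta')$.
\end{lemma}

By the last inequality, one trajectory cannot separate types that are much closer than $T^{-1/2}$. Our first theorem shows that the distribution of trajectories resolves the population on a finer scale.

\begin{theorem}[Stability]\label{th:stab}
Suppose Assumption \ref{as:mix} holds. There is a constant $C$, depending only on $(t_0,C_0,D)$, such that for all $G,G'\in\G$, all $L>0$, all $F\in\mathcal F_L$ and all integers $K\ge1$ with $32t_0K^2\le T$,
$$\left|\int F\,d(G-G')\right|\le\frac{CL}{\sqrt{TK}}+\left(1+\frac{CL\,6^K}{\sqrt T}\right)\TV(\Lambda_G,\Lambda_{G'}).$$
\end{theorem}

The two distributions may live on different sets. Even when both sets are smooth, their union can have crossings and tangencies. The theorem uses only the dimension of the union, and this is what allows the support of $G$ to be unknown. Taking $K$ proportional to $\log n$ gives the main result.

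\begin{theorem}[Global Convergence Rate]\label{th:main}
Suppose Assumptions \ref{as:mix}--\ref{as:dim} hold and
\begin{equation}\label{eq:range}
(\log n)^2\le T\le n^{2(1-\gamma)/(D+\alpha)}.
\end{equation}
With probability at least $1-1/n$, simultaneously for all $L>0$ and $F\in\mathcal F_L$,
$$\left|\int F\,d(\hat G_n-G)\right|\le C\left(\frac{L}{\sqrt{T\log n}}+\delta_n\right),$$
where $C$ depends only on $(t_0,C_0,C_1,D,\alpha,\gamma)$.
\end{theorem}

The entropy exponent, $\alpha$, does not enter the order of the first term. Combining the theorem with Lemma \ref{lem:lip} gives the following.

\begin{corollary}[All Policies]\label{cor:all}
On the event in Theorem \ref{th:main}, simultaneously for all $\tau$, $H$ and $W$,
\begin{align*}
\sup_{\pi\in\Pi(\tau,W)}|\eta^\pi(\hat G_n)-\eta^\pi(G)|&\le C\left(\sqrt{\frac{W\tau}{T\log n}}+\delta_n\right),\\
\sup_{\pi\in\Pi_H(W)}|\eta^\pi_H(\hat G_n)-\eta^\pi_H(G)|&\le C\left(\sqrt{\frac{WH}{T\log n}}+\delta_n\right).
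\end{align*}
\end{corollary}

These bounds are half-widths of conservative simultaneous confidence intervals, and they contain no measure of policy complexity. A policy chosen by maximizing the estimate therefore has regret at most twice the bound. The same bound holds for the value of full personalization, $\int\sup_\pi\eta^\pi(\theta)\,G(d\theta)$, because a supremum of $L$-Lipschitz functions is $L$-Lipschitz. Optimal policies need not be unique.

We next show that the horizon cannot be improved and that Assumption \ref{as:dim} cannot be dropped.

\begin{theorem}[Lower Bounds]\label{th:low}
Let $\tau\ge2$ be an integer.

(i) The two-state model satisfies Assumption \ref{as:mix} with $t_0=2$ and Assumption \ref{as:ent} for every $\alpha>0$, with $C_1$ depending only on $\alpha$. It has dimension $(C_0,1)$ for an absolute constant $C_0$, and its target policy is in $\Pi(\tau,8)$. For every estimator $\hat\eta$ there is a $G$ on this model such that
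$$\Pr\left\{|\hat\eta-\eta^\pi(G)|\ge\tfrac12\exp\left(-52\sqrt{T\log n/\tau}\right)\right\}\ge\tfrac14.$$

(ii) Let $\tau\ge T$. There is a model with $O(\log n)$ states that satisfies Assumptions \ref{as:mix} and \ref{as:ent} with $(t_0,C_1,\alpha)=(2,4,2)$, and a policy $\pi\in\Pi(\tau,120)$, with the following property. For every estimator $\hat\eta$ there is a $G$ on the model such that
$$\Pr\left\{|\hat\eta-\eta^\pi(G)|\ge\tfrac12\exp(-e^2)\right\}\ge\tfrac14.$$
\end{theorem}

Corollary \ref{cor:all} and part (i) together determine the horizon.

\begin{corollary}[Horizon of a Trial]\label{cor:hor}
Fix $t_0\ge2$, $W\ge8$, $D\ge1$, $\alpha>0$, $\gamma\in(0,1)$ and sufficiently large $C_0,C_1$. Let $n\to\infty$ with $T=T_n$ satisfying (\ref{eq:range}), and let $\tau=\tau_n$. The average reward can be estimated consistently, uniformly over $G\in\G$, for every sequence of models satisfying Assumptions \ref{as:mix} and \ref{as:ent} and policies in $\Pi(\tau,W)$, if and only if
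$$\frac{\tau}{T\log n}\to0.$$
\end{corollary}

Part (i) has two further consequences. Uniform $\sqrt n$-consistency requires $T\gtrsim\tau\log n$, whereas a fixed $T$ suffices in a homogeneous population. Also, taking $\tau=\lceil T\log n\rceil$ and rescaling $\eta^\pi$ shows that the term $L/\sqrt{T\log n}$ in Theorem \ref{th:main} has the optimal order for every $L\le\sqrt{T\log n}$.

\section{Examples}

\paragraph{Non-parametric dynamics with unknown traits.} Let the state space be $[0,1]^d$ and let the randomization probabilities be positive constants. Let $\M$ consist of transition densities whose square roots lie in a H\"older ball of order $\beta$ in $(s,s')$. Suppose that the density under one designated action is bounded below by a constant. The other actions may produce arbitrarily slow dynamics.

Assumption \ref{as:mix} follows from Doeblin's condition. The density of $d^b_\theta$ is bounded above and below, so overlap holds for every policy. The metric $\rho$ is equivalent to the $L_2$ distance between root transition densities. One direction is (\ref{eq:rows}) below. For the other, write the difference of the stationary state densities as $f-f'=f(P-P')+(f-f')P'$, where $P,P'$ are the state kernels under the behavior policy. Boundedness and Doeblin's condition give
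$$\|(f-f')P'\|_2\lesssim\|f-f'\|_1\lesssim\|f(P-P')\|_1,$$
so $h(f,f')$ is controlled by that $L_2$ distance. Hence Assumption \ref{as:ent} holds with $\alpha=2d/\beta$.

Now let individuals have densities $p(s'\mid s,a,z)$, where the unobserved trait $z\in[0,1]^D$ has an arbitrary distribution and $p$ is unknown. Assumption \ref{as:dim} holds whenever $z\mapsto\sqrt{p(\cdot\mid\cdot,\cdot,z)}$ is bi-Lipschitz into $L_2$. Under (\ref{eq:range}), Corollary \ref{cor:all} then evaluates every policy, including every learning algorithm, over any horizon $H=o(T\log n)$.

\paragraph{Finite state spaces.} With finitely many states, $\theta\mapsto\sqrt{\nu_\theta}$ embeds $\M$ isometrically in a Euclidean space. Assumptions \ref{as:ent} and \ref{as:dim} are then automatic, and the heterogeneity within $\M$ is unrestricted. More generally, if $\M$ itself has dimension $(C_0,D)$, a single functional can be estimated without an upper limit on $T$. For each $F\in\mathcal F_L$, Supplement C gives a sample mean with expected absolute error at most $C\{L/\sqrt{T\log n}+n^{-1/2}\}$.

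\section{Discussion}

When individuals differ in a bounded number of unobserved ways, a trial can see beyond its own length, but only by a factor of order $\log n$. For long-term questions, follow-up is therefore much more valuable than an analysis based on a common MDP suggests.

The results concern what is statistically possible. The estimator (\ref{eq:est}) is not computationally practical, and our constants grow exponentially with $D$. We determine the threshold for consistency, but our two bounds for the average reward do not match in rate when $\tau$ is much smaller than $T\log n$. Compared with Liao et al.\ (2021), we place the entropy condition on the dynamics rather than the value function, and we require a Markovian behavior policy under which each individual mixes. Adaptive randomization, permanent disengagement and unobserved traits that change over time are not covered.

\section*{Supplement A: Proof of Lemma \ref{lem:lip}}

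The following is a version of the subadditivity of Hellinger distance (Jayram, 2009).

\begin{lemma}\label{lem:path}
Let two processes of finite length have the same initial law and one-step conditional laws $p_t$ and $q_t$. Put $a=\sum_t\EE h^2(p_t,q_t)$, with the expectation taken under the first process. Then their laws are within $4\sqrt a$ in total variation.
\end{lemma}

\begin{proof}
Work under the first process. Let $\ell_t$ be the one-step likelihood ratio $q_t/p_t$ and put $u_t=\sqrt{\ell_t}-1$. Given the past, $u_t$ has mean $-h^2(p_t,q_t)/2$ and second moment at most $h^2(p_t,q_t)$. The total variation distance equals $\EE(1-\prod_t\ell_t)_+$.

The probability that some $u_t<-1/2$ is at most $4a$. Off this event, $\log(1+u_t)\ge u_t-u_t^2$, so
$$\Big(1-\prod_t\ell_t\Big)_+\le2\sum_tu_t^2+2\Big|\sum_tu_t\Big|.$$
Splitting $\sum u_t$ into its predictable and martingale parts gives $\EE|\sum u_t|\le a/2+\sqrt a$. The distance is thus at most $\min(1,7a+2\sqrt a)\le4\sqrt a$.
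\end{proof}

Write $\rho=\rho(\theta,\theta')$. Marginalization gives $h(d^b_\theta,d^b_{\theta'})\le\rho$. The triangle inequality through $\nu_{\theta'}=d^b_{\theta'}\otimes M_{\theta'}$ then gives $h(d^b_\theta\otimes M_\theta,d^b_\theta\otimes M_{\theta'})\le2\rho$. Therefore
\begin{equation}\label{eq:rows}
\int h^2\{P_\theta(\cdot\mid x),P_{\theta'}(\cdot\mid x)\}\,d^b_\theta(dx)\le\int h^2\{M_\theta(x,\cdot),M_{\theta'}(x,\cdot)\}\,d^b_\theta(dx)\le4\rho^2.
\end{equation}
Replacing the initial law of the $\theta'$ process by that of the $\theta$ process costs at most $\rho$ in total variation. Lemma \ref{lem:path} and (\ref{eq:rows}) now give $\TV(\Lambda_\theta,\Lambda_{\theta'})\le\rho+8\sqrt T\rho$. For $\pi\in\Pi_H(W)$ the same argument applies with $a\le4WH\rho^2$, because the action steps contribute nothing. Since $W\ge1$, this proves the last two claims.

Let $\pi\in\Pi(\tau,W)$. Denote the two induced state kernels by $P,P'$ and their stationary laws by $f,f'$. By Lemma \ref{lem:path} and mixing,
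$$\TV(f,f')\le\TV(fP^\tau,fP'^\tau)+\TV(fP'^\tau,f'P'^\tau)\le8\sqrt{W\tau}\rho+\tfrac12\TV(f,f').$$
So $\TV(f,f')\le16\sqrt{W\tau}\rho$. By (\ref{eq:rows}) and overlap, changing the kernel in one further transition costs at most $2\sqrt W\rho$. The stationary laws of $(S_t,A_t,S_{t+1})$ are therefore within $18\sqrt{W\tau}\rho$, which proves the first claim. \qed

\section*{Supplement B: Proof of Theorem \ref{th:stab}}

We construct a statistic of one segment that estimates $F(\theta)$ with very small bias. Write $\operatorname{osc}\Psi=\sup\Psi-\inf\Psi$.

\begin{proposition}\label{prop:key}
Suppose Assumption \ref{as:mix} holds, $\Theta\subset\M$ has dimension $(2C_0,D)$, and $K\ge1$ is an integer with $32t_0K^2\le T$. For each $F\in\mathcal F_L$ there is a measurable function $\Psi$ of the segment such that
$$\sup_{\theta\in\Theta}\left|\int\Psi\,d\Lambda_\theta-F(\theta)\right|\le\frac{CL}{\sqrt{TK}},\qquad\operatorname{osc}\Psi\le1+\frac{CL\,6^K}{\sqrt T},$$
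where $C$ depends only on $(t_0,C_0,D)$.
\end{proposition}

To deduce Theorem \ref{th:stab}, let $\Theta$ be the union of the sets carrying $G$ and $G'$, and use $|\int\Psi\,d(\Lambda_G-\Lambda_{G'})|\le\operatorname{osc}\Psi\cdot\TV(\Lambda_G,\Lambda_{G'})$.

To prove the proposition, we describe an imaginary randomized search that locates $\theta$ to within $(TK)^{-1/2}$. This search cannot be carried out on one trajectory. However, after a pilot stage, its expected output is a bounded polynomial of degree $K$ in the law of a block of about $T/K$ observations. That expectation can be estimated from $K$ blocks.

\subsection*{B.1 Three lemmas}

A function $q$ of a probability measure $\mu$ is a \emph{polynomial of degree at most $K$} if $q(\mu)=\int\psi\,d\mu^{\otimes K}$ for some bounded, measurable, symmetric, real kernel $\psi$. These functions form a linear space that increases with $K$, and degrees add under multiplication.

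\begin{lemma}[Polarization]\label{lem:pol}
The kernel satisfies $\|\psi\|_\infty\le(2e)^K\sup_\mu|q(\mu)|$.
\end{lemma}

\begin{proof}
For nonempty $I\subset\{1,\dots,K\}$, let $\mu_I$ be the empirical law of $(x_i)_{i\in I}$. Then $|I|^Kq(\mu_I)$ is the sum of $\psi(x_{i_1},\dots,x_{i_K})$ over $I^K$. Inclusion--exclusion leaves only the permutations:
$$K!\,\psi(x_1,\dots,x_K)=\sum_I(-1)^{K-|I|}|I|^Kq(\mu_I).$$
The claim follows from $2^KK^K/K!\le(2e)^K$.
\end{proof}

The next lemma detects a mean of size $1/m$ with degree $m$. An ordinary test would use of order $m^2$ observations.

\begin{lemma}\label{lem:coin}
Let $Y$ be a bounded measurable real function and let $m\ge1$ be an integer. There is a polynomial $p$ of degree at most $m$ such that, for every $\mu$, we have $0\le p(\mu)\le1$ and
$$\frac{(1-m|y|)_+^2}{w}\le p(\mu)\le\frac{w}{m^2y^2},\qquad\text{where } y=\mu(Y),\quad w=1+\mu(Y^2).$$
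\end{lemma}

\begin{proof}
Put $\zeta=(1-iY)/(1+iY)$. On complex $L_2(\mu)$ define $Uf=2\mu(\zeta f)-\zeta f$. This is multiplication by a function of modulus one followed by a reflection, so $U$ is unitary. Set
$$V=\frac1m\sum_{j=0}^{m-1}U^j,\qquad p(\mu)=\|V1\|^2=\frac1{m^2}\sum_{j,k=0}^{m-1}\operatorname{Re}\,\mu(U^{|j-k|}1).$$
Clearly $0\le p\le1$. Each application of $U$ raises the degree in $\mu$ by at most one, and the outer integral adds one more. So $p$ has degree at most $m$.

Let $f=1+iY$. Then $\|f\|^2=w$ and $Uf=f-2iy$. Hence
$$2|y|\,\|V1\|=\|V(f-Uf)\|=\|f-U^mf\|/m\le2\sqrt w/m,$$
which is the upper bound. Also $\|U^{-j}f-f\|\le2j|y|$, so $\|V^*f-f\|\le m|y|$. The lower bound follows from
$$\sqrt w\,\|V1\|\ge|\langle1,V^*f\rangle|\ge|\langle1,f\rangle|-m|y|\ge1-m|y|.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:test}
Let $u,v\in\M$ with $\rho(u,v)=\Delta>0$, and put $\sigma^2=90t_0$. There is a bounded function $g_{uv}$ of one transition such that, for all $\epsilon\le\Delta$ and $\theta\in\M$,
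$$\rho(\theta,u)\le\epsilon\ \Rightarrow\ |\nu_\theta(g_{uv})|\le4\epsilon,\qquad\rho(\theta,v)\le\epsilon\ \Rightarrow\ \nu_\theta(g_{uv})\ge\Delta-4\epsilon.$$
In either case, the average of $g_{uv}$ over $k$ consecutive stationary transitions of type $\theta$ has variance at most $\sigma^2/k$.
\end{lemma}

\begin{proof}
Let $f$ be a version of $d(\nu_v-\nu_u)/d(\nu_v+\nu_u)$ with $|f|\le1$ everywhere. In terms of densities,
$$\nu_v(f)-\nu_u(f)=\nu_u(f^2)+\nu_v(f^2)=\int\frac{(\nu_v-\nu_u)^2}{\nu_v+\nu_u}\in[\Delta^2,2\Delta^2].$$
Suppose $\rho(\theta,z)\le\epsilon$, where $z\in\{u,v\}$. The triangle inequality applied to $f\sqrt{\nu_\theta}$ gives $\nu_\theta(f^2)^{1/2}\le\sqrt2\Delta+\epsilon$. By Cauchy--Schwarz,
$$|\nu_\theta(f)-\nu_z(f)|\le\epsilon\{\nu_\theta(f^2)^{1/2}+\nu_z(f^2)^{1/2}\}\le4\epsilon\Delta.$$
Thus $g_{uv}=\{f-\nu_u(f)\}/\Delta$ has the stated means, and its variance is at most $(\sqrt2+1)^2<6$.

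Ibragimov's (1962) inequality bounds a correlation by twice the square root of the $\phi$-mixing coefficient. For transitions at lag $l\ge1$, that coefficient is at most $2^{-\lfloor(l-1)/t_0\rfloor}$. The variance of the average is therefore at most $(6/k)\{1+4t_0/(1-2^{-1/2})\}\le90t_0/k$.
\end{proof}

\subsection*{B.2 Proof of Proposition \ref{prop:key}}

\emph{Step 1: dividing the segment.} Let $b=\lfloor T/(16K)\rfloor\ge T/(32K)$. The first $bK$ transitions form the \emph{pilot}. They are followed by blocks $B_1,\dots,B_K$ of $b$ transitions each, with a gap of $4t_0K$ transitions before every block. This uses at most $T/4\le T'-1$ transitions. Under $\Lambda_\theta$ the blocks have a common law, $\mu_\theta$. By Assumption \ref{as:mix}, the joint law of the pilot and the blocks is within $K16^{-K}$ of the product of their laws in total variation.

\medskip
\emph{Step 2: the search.} Let $r_j=2^{1-j}$. Let $\Theta_j$ be a maximal subset of $\Theta$ with pairwise distances at least $r_j/1000$, listed in a fixed order. It is finite, and a ball of radius $6r_j$ contains at most $N_*=2C_0\,6000^D$ of its points.

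Start at any $c_0\in\Theta$. At stage $j=1,\dots,J$, the \emph{candidates} are the points of $\Theta_j$ within $4r_j$ of $c_{j-1}$; there is at least one. For each ordered pair of candidates with $\rho(u,v)\ge r_j/2$, a test decides whether $u$ \emph{survives} $v$. Let $c_j$ be the first candidate that survives all its tests, or the first candidate if none does. Whatever the tests decide,
\begin{equation}\label{eq:move}
\rho(c_j,c_{j-1})\le4r_j.
\end{equation}

Fix $\theta\in\Theta$. A test \emph{errs} if $\rho(\theta,u)\le r_j/1000$ and $u$ does not survive, or if $\rho(\theta,v)\le r_j/1000$ and $u$ survives. By Lemma \ref{lem:test}, in these two situations we have, respectively,
\begin{equation}\label{eq:sep}
|\nu_\theta(g_{uv})|\le r_j/250\qquad\text{and}\qquad\nu_\theta(g_{uv})\ge r_j/4.
\end{equation}
Suppose the test of any fixed pair at stage $j$ errs with probability at most $\epsilon_j$.

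Note that $\rho(c_0,\theta)\le r_0$. Suppose $\rho(c_{j-1},\theta)\le r_{j-1}$, and let $u^*$ be a fixed point of $\Theta_j$ nearest to $\theta$. Then $u^*$ is a candidate, and all candidates lie within $6r_j$ of $\theta$. If no test involving $u^*$ errs, then $u^*$ survives all its tests, and any candidate that does so is within $r_j/2$ of $u^*$. In that case $\rho(c_j,\theta)\le r_j$.

Consequently, $j$ is the first stage with $\rho(c_j,\theta)>r_j$ with probability at most $2N_*\epsilon_j$. This union bound is over a non-random set of pairs, so different stages may use the same data. On that event, (\ref{eq:move}) gives $\rho(c_J,\theta)\le r_{j-1}+8r_j=10r_j$. Hence
\begin{equation}\label{eq:risk}
\EE\rho(c_J,\theta)\le r_J+20N_*\sum_{j=1}^Jr_j\epsilon_j.
\end{equation}

\medskip
\emph{Step 3: coarse stages.} Let $j_0$ be the last index with $r_j\ge b^{-1/2}$. For $j\le j_0$, let $u$ survive $v$ when the pilot average of $g_{uv}$ is at most $r_j/8$. By (\ref{eq:sep}) and Chebyshev's inequality, we may take $\epsilon_j=100\sigma^2/(bKr_j^2)$. Thus
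$$\sum_{j\le j_0}r_j\epsilon_j\le\frac{200\sigma^2}{K\sqrt b}.$$
The point $c_{j_0}$ is a function of the pilot and takes finitely many values.

\medskip
\emph{Step 4: fine stages.} For $j_0<j\le J$ the tests use independent coins, whose probabilities depend on an arbitrary block law $\mu$. For the pair $(u,v)$, let $Y$ be $\sqrt b/\sigma$ times the block average of $g_{uv}$. Apply Lemma \ref{lem:coin} with
$$m_j=\left\lceil\frac{16\sigma}{\sqrt b\,r_j}\right\rceil,\qquad\text{so that}\qquad16\le m_j\le\frac{17\sigma}{\sqrt b\,r_j}.$$
Toss $100(J-j+1)$ coins with success probability $p(\mu)$. Let $u$ survive if the proportion of successes is at least $0.3$.

Take $\mu=\mu_\theta$. In both situations of (\ref{eq:sep}) we have $\Var Y\le1$, so $w\le2+y^2$. In the first, $m_j|y|\le17/250<0.1$, and Lemma \ref{lem:coin} gives $p(\mu_\theta)\ge0.4$. In the second, $m_jy\ge4$, and it gives $p(\mu_\theta)\le1/8+1/256<0.2$. By Hoeffding's inequality we may take $\epsilon_j=e^{-2(J-j+1)}$. Therefore $\sum_{j_0<j\le J}r_j\epsilon_j\le r_J$.

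Along any run of the search, the degrees of all the coins tossed sum to at most
$$\sum_{j_0<j\le J}N_*^2\cdot100(J-j+1)\,m_j\le\frac{C_*}{\sqrt b\,r_J},\qquad C_*=6800\sigma N_*^2.$$
Choose $J$ as the largest index above $j_0$ for which $C_*/(\sqrt b\,r_J)\le K$. If there is none, put $J=j_0$. In both cases the index $J+1$ violates this inequality, so $r_J\le2C_*/(K\sqrt b)$. With a stationary pilot of type $\theta$ and with $\mu=\mu_\theta$, (\ref{eq:risk}) now yields
\begin{equation}\label{eq:ideal}
|\EE F(c_J)-F(\theta)|\le\frac{CL}{K\sqrt b}.
\end{equation}

\medskip
\emph{Step 5: the statistic.} For each possible value $c$ of $c_{j_0}$, let $q_c(\mu)$ be the expectation of $F(c_J)-F(c)$ when the fine stages start at $c$ and use the law $\mu$. It is a finite linear combination, over runs, of products of the factors $p(\mu)$ and $1-p(\mu)$ belonging to the coins tossed. So $q_c$ is a polynomial of degree at most $K$.

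The coin probabilities lie in $[0,1]$ for \emph{every} $\mu$, including laws outside the model. Hence (\ref{eq:move}) gives
$$\sup_\mu|q_c(\mu)|\le4Lr_{j_0}\le8L/\sqrt b.$$
By Lemma \ref{lem:pol}, the kernel $\psi_c$ of $q_c$ is bounded by $8L(2e)^K/\sqrt b$. Define
$$\Psi=F(c_{j_0})+\psi_{c_{j_0}}(B_1,\dots,B_K).$$
The bound on $\operatorname{osc}\Psi$ follows because $\sqrt K(2e)^K\le C6^K$.

If the pilot and the blocks were independent, $\Psi$ would have expectation exactly $\EE F(c_J)$, as in (\ref{eq:ideal}). Their dependence affects only the second term of $\Psi$. By Step 1, it changes the expectation by at most
$$\frac{16L(2e)^K}{\sqrt b}\,K16^{-K}\le\frac{CL}{K\sqrt b}.$$
Since $K\sqrt b\ge\sqrt{TK/32}$, the proposition follows. \qed

\section*{Supplement C: Proof of Theorem \ref{th:main}}

\emph{Size of the net.} Let $0<\delta<1$ and $r=\delta/\sqrt T$. The set carrying any $G\in\G$ is covered by at most $k=\lceil C_0(2/r)^D\rceil$ balls of radius $r$. Move the mass of $G$ to their centers, and then move each center to a fixed $r$-net of $\M$. By Lemma \ref{lem:lip}, this changes $\Lambda_G$ by at most $18\delta$. Next round the $k$ weights to a $\delta$-net of the simplex in $\ell_1$, which has at most $(3/\delta)^k$ points. The logarithm of the number of resulting mixtures is at most
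$$k\{C_1r^{-\alpha}+\log(3/\delta)\}\le C(\sqrt T/\delta)^{D+\alpha}.$$
These mixtures cover $\{\Lambda_G:G\in\G\}$ at radius $19\delta$. At radius $38\delta$ the centers can be taken in that set. Choosing $\delta=\delta_n/38$ and using (\ref{eq:range}), we obtain
$$\log N\le Cn^{1-\gamma}\delta_n^{-(D+\alpha)}=Cn\delta_n^2.$$

\emph{Fit to the segments.} The true law of a retained segment is within $2^{-\lfloor T/(2t_0)\rfloor}$ of $\Lambda_G$. This is at most $C\delta_n$, because $T\ge(\log n)^2$. By Hoeffding's inequality, with probability at least $1-1/n$, all the frequencies $\Pn(E_{kl})$ are within
$$\sqrt{\log(2nN^2)/(2n)}\le C\delta_n$$
of their means. Work on this event, and let $G_*$ be a member of the net with $\TV(\Lambda_{G_*},\Lambda_G)\le\delta_n$. The total variation distance between two members of the net is attained on some $E_{kl}$. So (\ref{eq:est}) implies
$$\TV(\Lambda_{\hat G_n},\Lambda_{G_*})\le2\max_{k,l}|\Lambda_{G_*}(E_{kl})-\Pn(E_{kl})|\le C\delta_n.$$
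Hence $\TV(\Lambda_{\hat G_n},\Lambda_G)\le C\delta_n$.

\emph{Conclusion.} Let $K=\lfloor c\log n\rfloor$, with $c>0$ small enough that $32t_0c^2\le1$ and $12^K\le1/\delta_n$. If $K=0$, then $n$ is bounded and the theorem holds by enlarging $C$. Otherwise $32t_0K^2\le T$ and $6^K\delta_n\le K^{-1/2}$. Since $\hat G_n\in\G$, Theorem \ref{th:stab} gives the claimed bound. The event does not depend on $F$ or $L$. \qed

\medskip
\emph{The sample mean in Section 6.} If $\M$ has dimension $(C_0,D)$, apply Proposition \ref{prop:key} with $\Theta=\M$ and $K$ chosen as above, but with $n^{-1/2}$ in place of $\delta_n$. The standard deviation of $\Pn\Psi$ and the bias caused by the initial distribution are both at most $Cn^{-1/2}\operatorname{osc}\Psi$. Adding the bias in Proposition \ref{prop:key} gives $\EE|\Pn\Psi-\int F\,dG|\le C\{L/\sqrt{T\log n}+n^{-1/2}\}$.

\section*{Supplement D: Proof of Theorem \ref{th:low}}

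Put $a=1/\tau$ and $k=\lceil\log n\rceil+1$. Then $k\le3\log n\le3T$ and $ne^{-k}\le1/2$. In each part we find two populations whose single-trajectory laws are within $e^{-k}$ in total variation. The laws of the two datasets are then within $1/2$. By Le Cam's two-point argument, under one of the populations any estimator errs by at least half the difference of the targets with probability at least $1/4$.

In both models the initial state is uniform, the behavior policy tosses a fair coin, and action 0 draws the next state from a fixed law. This gives $t_0=2$. The target policy always takes action 1.

\subsection*{D.1 The two-state model}

\emph{The assumptions.} Every state-action pair has stationary probability at least $1/8$, so $W=8$. The target chain has mixing time at most $\tau$, since $(1-\lambda-a)^\tau\le e^{-1}$. The distance $\rho(\lambda,\lambda')$ is equivalent to $|\sqrt\lambda-\sqrt{\lambda'}|$, with absolute constants. The lower bound follows from (\ref{eq:rows}). The upper bound holds because the root transition probabilities are Lipschitz in $\sqrt\lambda$, while the stationary probabilities are Lipschitz in $\lambda$ and bounded below. This gives the stated dimension and entropy.

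\emph{The two populations.} Let $B=k/(e^4T)<1/2$. Let $\mathcal E$ be the error of best uniform approximation to $1-\eta^\pi(\lambda)=a/(\lambda+a)$ on $[0,B]$ by polynomials of degree at most $k$. By the Hahn--Banach and Riesz theorems, there are distributions $G_+$ and $G_-$ on $[0,B]$ that have the same first $k$ moments and whose targets differ by $2\mathcal E$.

We use Chebyshev's formula (Achieser, 1956): for $z>1$, the corresponding error for $1/(z-x)$ on $[-1,1]$ is $(z+\sqrt{z^2-1})^{-k}/(z^2-1)$. Put $y=a/B$, $z=1+2y$ and $\lambda=B(1-x)/2$. Then $a/(\lambda+a)=2y/(z-x)$, and so
$$2\mathcal E=\frac{(\sqrt y+\sqrt{1+y})^{-2k}}{1+y}\ge e^{-4k\sqrt y}=e^{-4e^2\sqrt{kT/\tau}}\ge e^{-52\sqrt{T\log n/\tau}}.$$

\emph{Closeness of the trajectories.} The probability of any event for one trajectory is a polynomial $\sum_jg_j\lambda^j$. For complex $\lambda$, summing the absolute values of the path weights bounds its modulus by $(|\lambda|+|1-\lambda|)^T\le e^{2T|\lambda|}$. Cauchy's estimate on the circle of radius $k/T$ gives $|g_j|\le e^{2k}(T/k)^j$. The probabilities under $G_+$ and $G_-$ therefore differ by at most
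$$\sum_{j>k}|g_j|B^j\le e^{2k}\sum_{j>k}e^{-4j}\le e^{-k}.$$
This proves part (i). \qed

\subsection*{D.2 Heterogeneity of growing dimension}

\emph{The model.} The states are pairs $(j,s)$ with level $0\le j\le k$ and sign $s=\pm1$. A type is a vector $\xi\in\{\pm1\}^k$. Action 0 moves to each state below level $k$ with probability $1/(4k)$, and to each of the two states at level $k$ with probability $1/4$.

Let $\lambda=k/(e^2T)$, so that $a+\lambda\le1$. Action 1 resets the state to $(0,+1)$ with probability $a$. If $j<k$, it advances $(j,s)$ to $(j+1,s\xi_{j+1})$ with probability $\lambda$. Otherwise the state stays unchanged. The reward is the indicator that the current state is $(k,+1)$.

\emph{The assumptions.} The resets give the target chain mixing time at most $\tau$. Under the target policy, each level below $k$ has stationary probability at most $a/\lambda\le e^2/k$, because $\tau\ge T$. Under the behavior policy, each state-action pair has stationary probability at least $1/(16k)$, and at least $1/16$ at level $k$. Thus overlap holds with $16e^2<120$.

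For two types, the stationary state laws $f,f'$ under the behavior policy satisfy $\TV(f,f')\le\{\lambda+\TV(f,f')\}/2$. So $\TV(f,f')\le\lambda$, and $\rho^2\le2(\lambda+\lambda/2)=3\lambda$. The covering number is therefore one when $\epsilon^2\ge3\lambda$. For smaller $\epsilon$, its logarithm is at most $k\le3\lambda k/\epsilon^2\le4/\epsilon^2$, where we used $k^2\le9T$.

\emph{The two populations.} Let $G_\pm$ be uniform on $\{\xi:\prod_j\xi_j=\pm1\}$. After a reset, the target chain can reach level $k$ only with sign $\prod_j\xi_j$. Hence
$$\eta^\pi(G_-)=0,\qquad\eta^\pi(G_+)=\left(\frac{\lambda}{\lambda+a}\right)^k\ge e^{-ka/\lambda}\ge\exp(-e^2).$$

A trajectory with fewer than $k$ advances has a likelihood that does not depend on some coordinate of $\xi$. It therefore has the same probability under $G_+$ and $G_-$. For any type, the probability of $k$ or more advances is at most $\binom Tk\lambda^k\le(eT\lambda/k)^k=e^{-k}$. This proves part (ii). \qed

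\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Achieser, N. I. (1956). \emph{Theory of Approximation}. Ungar.

Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. \emph{J. ACM} 48.

Belovs, A. (2019). Quantum algorithms for classical probability distributions. \emph{European Symposium on Algorithms}.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bian, Z., Shi, C., Qi, Z. and Wang, L. (2025). Off-policy evaluation in doubly inhomogeneous environments. \emph{J. Amer. Statist. Assoc.}; arXiv:2306.08719.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.

Bonhomme, S., Lamadon, T. and Manresa, E. (2022). Discretizing unobserved heterogeneity. \emph{Econometrica} 90.

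Chen, E. Y., Song, R. and Jordan, M. I. (2024). Reinforcement learning in latent heterogeneous environments. \emph{J. Amer. Statist. Assoc.} 119.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX--RANDOM}.

Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} 70.

Kimmel, S., Low, G. H. and Yoder, T. J. (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev. A} 92.

Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{Symposium on Discrete Algorithms}.

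Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Liao, P., Klasnja, P. and Murphy, S. (2021). Off-policy estimation of long-term average outcomes with applications to mobile health. \emph{J. Amer. Statist. Assoc.} 116.

Liao, P., Qi, Z., Wan, R., Klasnja, P. and Murphy, S. (2022). Batch policy learning in average reward Markov decision processes. \emph{Ann. Statist.} 50.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.} 41.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci.} 113.

Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{J. Econometrics} 68.

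Shi, C., Zhang, S., Lu, W. and Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. \emph{J. R. Stat. Soc. B} 84.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{NeurIPS}; arXiv:1709.02707.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. \emph{ICML}; arXiv:1902.04553.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

\endgroup
\end{document}
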